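# Deterministic Single-Item Auctions with Piecewise-Linear Priors: Optimal Revenue Is Computable for Three Bidders and Uncomputable for Four

Claude

*Autonomous unpublished manuscript*

When values are correlated, no succinct family of auctions is known to contain a nearly optimal one, and online learning guarantees compete with restricted families instead. We show that for deterministic auctions there is an obstacle that no amount of data or running time removes. We study single-item auctions that are dominant strategy incentive compatible and ex post individually rational. Priors are *piecewise-linear*: the values lie in $[0,1]$ and are a given rational piecewise-affine function of independent uniform factors. We prove the following.

1. For four bidders and two factors, no algorithm approximates the optimal deterministic revenue to within a certain absolute constant.
2. For at most three bidders, an $\epsilon$-optimal deterministic auction can be computed for every $\epsilon>0$.
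3. For any number of bidders, an $\epsilon$-optimal randomized (truthful-in-expectation) auction can be computed. So can an $\epsilon$-optimal deterministic auction, once each value is perturbed by independent uniform noise.

Four bidders is therefore the exact threshold. With four bidders, no computable function of the description length of the prior bounds the bid precision that a nearly optimal deterministic auction needs. The same holds for the time that a computable online learner, running deterministic auctions, needs to reach small regret. The hard priors are supported on surfaces and have no density.

## 1 INTRODUCTION

For independent values, Myerson [1981] describes the revenue-optimal single-item auction by a formula, and that auction is deterministic. For correlated values and ex post individual rationality, no comparable description has been found. The lookahead auction earns half of the optimum [Ronen, 2001]. For priors of finite support, a linear program gives the optimal randomized auction [Dobzinski et al., 2011]. The optimal deterministic auction for such priors takes polynomial time for two bidders and is NP-hard to approximate within some constant for three [Papadimitriou and Pierrakos, 2011; Caragiannis et al., 2016]. Papadimitriou and Pierrakos also give an approximation scheme for two bidders with a Lipschitz density.

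The missing description matters most in learning, where one needs a manageable family of auctions to compete with. Durvasula, Haghtalab, and Zampetakis [2023] propose the *smooth* auctions, whose revenue level sets have small boundaries. They show that this non-parametric class is online learnable when the value distributions have bounded density. They leave open which priors have smooth optimal auctions, how much revenue smoothness gives up, and what can be done computationally.

Behind these questions is a more basic one. Suppose that the prior is simple and fully known, and that running time is unlimited. *Can a nearly optimal auction be found at all?* The known lower bounds do not decide this. NP-hardness yields to exhaustive search, and the statistical lower bounds of Durvasula et al. concern a prior that the seller does not know. It is natural to expect that searching a fine enough grid of bids always works.

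We show that the answer depends on the number of bidders, and we find the threshold. With four bidders a fine enough grid exists, but no algorithm can tell how fine it must be.

### 1.1 Our Contributions

A prior is *piecewise-linear with $d$ factors* if it is the law of $\Phi(\xi)$, where $\xi$ is uniform on $[0,1]^d$ and $\Phi$ is a rational piecewise-affine map. Examples with rational parameters include finite distributions, histograms, and linear factor models or ReLU networks with uniform inputs. All their moments can be computed exactly.

**Undecidability.** Our main result is the following.

**Theorem 4.1 (Informal).** *There is an absolute constant $\delta>0$ for which the following is undecidable. Given a two-factor piecewise-linear prior for four bidders and a rational $r$, decide whether the optimal deterministic revenue is at least $r$ or at most $r-\delta$.*

The theorem also covers lotteries over deterministic auctions, which earn no more than the deterministic optimum. Our $\delta$ is very small, and we make no attempt to optimize it.

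**Computability.** The problem becomes solvable if we remove a bidder, allow truthfulness in expectation, or add noise. We make no claim about the efficiency of these algorithms.

**Theorems 5.1 and 6.1 (Informal).** *For piecewise-linear priors with any number of factors, one can compute an $\epsilon$-optimal deterministic auction for at most three bidders, and an $\epsilon$-optimal randomized auction for any number of bidders.*

Noise is handled by a routine discretization (Proposition 6.2). Smoothing the prior thus turns an undecidable problem into a finite search.

**Consequences for approximation and learning.** There are fewer than $2^{L+1}$ priors of description length at most $L$. Hedge [Freund and Schapire, 1997], run on one nearly optimal deterministic auction for each, comes within $O(\sqrt{L/T})$ of the optimal deterministic revenue over $T$ i.i.d. rounds. No single algorithm has a guarantee of this kind for all $L$.

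**Corollaries 6.3 and 6.4 (Informal).** *Consider deterministic auctions for four bidders with piecewise-linear priors of length $L$. No computable function of $L$ bounds any of the following, as needed to come within $\delta/2$ of the optimum: the grid resolution, the inverse noise level, the smoothness parameter measured against the prior, or the number of rounds used by a computable online learner.*

This is an instance, in auction design, of the distinction between learning and computable learning studied by Agarwal et al. [2020].

### 1.2 Technical Overview

**Integers as frequencies.** We reduce from Hilbert's tenth problem. An integer $a$ is stored as the function $x\mapsto ax \bmod 1$, rounded to a precision that does not depend on $a$. The linearity test of Blum et al. [1993], with the Fourier analysis of Bellare et al. [1996], verifies this encoding and lets us check sums.

**Squaring with two random numbers.** The main difficulty is to check $b=a^2$ with a gap independent of $a$ and $b$. We use the bracket polynomial $\lfloor x\rfloor y-\lfloor y\rfloor x$, whose relation to the Heisenberg group is classical [Bergelson and Leibman, 2007]. If $b\ne a^2$, passing our test produces an almost invariant function on a Heisenberg nilmanifold, which a spectral gap rules out. Čadek et al. [2014] earlier used quadratic topological invariants to encode Diophantine equations. Stade [2026] constructs checkable proofs whose symbols are real numbers. In ours the alphabet is finite and the addresses are real.

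**From tests to auctions.** Following Papadimitriou and Pierrakos [2011], we view a deterministic auction as a packing of axis-parallel rays. Rays of two bidders can meet only if the other $n-2$ bids agree. With four bidders, those bids can carry the two-dimensional addresses that the squaring test needs. With three bidders the addresses are one-dimensional, and Fourier analysis can describe every relevant pattern.

## 2 PRELIMINARIES

**Notation.** We identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. For $\theta\in\mathbb T$, let $\|\theta\|$ be its distance to $0$ and let $\chi(\theta)=\exp(2\pi\mathrm i\theta)$. Then $4\|\theta\|\le|\chi(\theta)-1|\le2\pi\|\theta\|$. A set is *polyhedral* if it is a Boolean combination of rational half-spaces. The word *piecewise* always refers to a finite polyhedral partition and rational coefficients.

### 2.1 Auctions

An auction $M$ has a Borel allocation rule $(x_1,\dots,x_n):[0,1]^n\to[0,1]^n$ with $\sum_i x_i\le1$, in which $x_i$ is nondecreasing in $v_i$. Its revenue is

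$$\mathrm{Rev}(M,v)=\sum_i\Big(v_ix_i(v)-\int_0^{v_i}x_i(z,v_{-i})\,dz\Big).\tag{1}$$

These are exactly the allocation rules of dominant strategy incentive compatible (DSIC) auctions, with the largest ex post individually rational (IR) payments [Myerson, 1981]. The auction is *deterministic* if each $x_i$ takes values in $\{0,1\}$. The winner then pays her threshold bid.

We write $\mathrm{Rev}(M,\mu)$ for the expected revenue under a prior $\mu$. Its suprema over all auctions and over deterministic auctions are $\mathrm{OPT}(\mu)$ and $\mathrm{OPT}^D(\mu)$.

Partition $[0,1]^n$ into $k^n$ equal cubes. A *$k$-lattice auction* has a constant allocation on each cube. Following Durvasula et al. [2023], $M$ is *$\Gamma$-smooth* if, for all $k$ and $c$, the cubes that meet both $\{\mathrm{Rev}(M,\cdot)\ge c\}$ and its complement have total volume at most $\Gamma/k$. It is *$\Gamma$-smooth relative to $\mu$* if this holds with $\mu$ in place of volume.

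### 2.2 Priors and Computability

A piecewise-linear prior is given by listing the pieces of $\Phi$. It is a finite mixture of *components*, each an affine image of the uniform distribution on a polytope. A quantity is *computable* if an algorithm can approximate it to any requested accuracy.

We use three standard facts. Operations on polyhedral sets are effective. Volumes of bounded semialgebraic sets are computable. An affine image of a polynomial density on a polytope has a computable, piecewise-polynomial density on its affine hull.

**Lemma 2.1.** *For every Borel prior $\mu$, lattice auctions approach $\mathrm{OPT}(\mu)$, and deterministic lattice auctions approach $\mathrm{OPT}^D(\mu)$.*

*Proof.* Fix an allocation rule. By Lusin's theorem it is continuous on a compact set $C$ with $\mu(C)>1-\epsilon$. Put

$$y_i(v)=\max\{x_i(v'):v'\in C,\ v'_{-i}=v_{-i},\ v'_i\le v_i\},\qquad\max\emptyset=0.$$

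This function is upper semicontinuous and nondecreasing in $v_i$. Also $y_i\le x_i$, with equality on $C$. By (1), the rule $y$ loses at most $\epsilon$.

Let $y_i^k(v)$ be the maximum of $y_i$ on the closure of the cube of $v$, where $k$ is a power of two. It is nondecreasing in $v_i$ and converges pointwise to $y_i$, so the expectation of (1) converges. Compactness and upper semicontinuity give $\sum_iy_i^k\le1+\epsilon$ everywhere for large $k$. Hence $y^k/(1+\epsilon)$ is feasible. In the deterministic case the sum is an integer, so $y^k$ itself is feasible. ∎

The revenue of a lattice auction under a piecewise-linear prior is computable. So whenever the optimal value is computable, a search over lattice auctions finds an $\epsilon$-optimal auction.

## 3 TABLES AND TESTS

By the theorem of Davis, Putnam, Robinson and Matiyasevich [Matiyasevich, 1970], there is a fixed integer polynomial $D$ such that $D(N,\cdot)$ has an integer zero exactly when the $N$-th Turing machine halts. Introduce auxiliary unknowns and use $2ab=(a+b)^2-a^2-b^2$. This gives an equivalent system consisting of $a_0=N$ and a fixed list of equations of the forms

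$$a_j=1,\qquad a_i+a_j=a_l,\qquad a_j^2=a_l.$$

A *table* is a Borel function into $\mathbb T$. We use a table $A_j$ on $\mathbb T$ for each unknown, and a separate table $F$ on $\mathbb T^2$ for each squaring equation. For $s,t\in[0,1)$, define the carry $c(s,t)=\mathbb 1[s+t\ge1]$ and put $K(s,t)=c(s,t)\,t$.

**Definition 3.1 (Tests).** Each of the following $\mathbb T$-valued expressions $\Delta$ is a *test*. Its *cost* is $\mathbb E\|\Delta\|$, where $(x,y)$ is uniform on $\mathbb T^2$.

- For each unknown: $A_j(x)+A_j(y)-A_j(x+y)$.
- For $a_j=b$ with $b\in\{1,N\}$: $A_j(x)-bx$.
- For $a_i+a_j=a_l$: $A_i(x)+A_j(x)-A_l(x)$.
- For $a_j^2=a_l$, the two expressions

$$F(x+y,y)-F(x,y)-K(A_j(x),A_j(y))+c(x,y)A_l(y),$$
$$F(x,x+y)-F(x,y)+K(A_j(y),A_j(x))-c(x,y)A_l(x).$$

**Theorem 3.2.** *Let $\gamma=10^{-20}$.*

*(a) If machine $N$ halts, then for every integer $Q\ge1$ there are piecewise-constant tables with values in $\Sigma_Q=\{0,1/Q,\dots,(Q-1)/Q\}$ for which every test costs at most $9/Q$.*

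*(b) If there are tables for which every test costs at most $\gamma$, then machine $N$ halts.*

### 3.1 A Spectral Gap

Let $g_1(x,y)=(x+y,y)$ and $g_2(x,y)=(x,x+y)$. Both maps preserve the form $\omega(u,u')=u_1u_2'-u_2u_1'$.

The next lemma is a version of the spectral gap for Heisenberg nilmanifolds of Bekka and Heu [2011]. We give a direct proof with an explicit constant. Its last step is the usual argument for relative property (T), as in Burger [1991].

**Lemma 3.3.** *Let $m\ne0$ be an integer. Let $f:\mathbb R^2\to\mathbb C$ be measurable, with $|f|=1$ and*

$$f(u+z)=\chi(m\,\omega(z,u))f(u)\qquad\text{for all }z\in\mathbb Z^2.\tag{2}$$

*Then $\|f\circ g-f\|_{L^2([0,1)^2)}\ge1/16$ for some $g\in\{g_1,g_2\}$.*

*Proof.* Let $\eta$ be the larger of the two norms. Let $H$ be the Hilbert space of functions satisfying (2), with the norm of $L^2([0,1)^2)$. For $t\in\mathbb R^2$, define

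$$(U_th)(u)=\chi(m\,\omega(t,u))\,h(u+t),\qquad V_gh=h\circ g.$$

Substitution shows that these operators are unitary on $H$ and satisfy

$$U_sU_t=\chi(m\,\omega(t,s))U_{s+t},\qquad U_tV_g=V_gU_{gt}.$$

The scalar cancels in $U_t\otimes\overline{U_t}$, which is therefore a strongly continuous unitary representation of $\mathbb R^2$. By the spectral theorem it equals $\int\chi(t\cdot\xi)\,dE(\xi)$ for a projection-valued measure $E$.

For a unit vector $h$, define the probability measure $\rho_h(B)=\langle E(B)(h\otimes\bar h),h\otimes\bar h\rangle$. Its Fourier transform is $|\langle U_th,h\rangle|^2$. Hence $\rho_{V_gf}$ is the image of $\rho=\rho_f$ under $g^{\mathsf T}$. Also $|\rho_h(B)-\rho_{h'}(B)|\le4\|h-h'\|$ for unit vectors $h,h'$. Since $g_1^{\mathsf T}=g_2$, we obtain

$$|\rho(g_j^{\pm1}B)-\rho(B)|\le4\eta\qquad\text{for all Borel }B\text{ and }j=1,2.\tag{3}$$

For nonzero $z\in\mathbb Z^2$, (2) gives $\langle U_zf,f\rangle=\int\chi(2m\,\omega(z,u))\,du=0$. So the image of $\rho$ in $\mathbb T^2$ is uniform, and $\rho$ gives no mass to the coordinate axes.

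Let $P_+=\{\xi_1\xi_2>0\}$ and $P_-=\{\xi_1\xi_2<0\}$. The sets $g_1P_+$ and $g_2P_+$ are disjoint subsets of $P_+$. By (3), $\rho(P_+)\ge2\rho(P_+)-8\eta$, so $\rho(P_+)\le8\eta$. The inverse maps give the same bound for $P_-$. Thus $1\le16\eta$. ∎

### 3.2 Proof of Theorem 3.2

We first check that the discontinuity of the carry is harmless.

**Claim 3.4.** *If $a\in\mathbb Z$ and $\Pr[\|A(x)-ax\|>\eta]\le\eta$, then $\mathbb E\|K(A(x),A(y))-K(ax,ay)\|\le6\eta$.*

*Proof.* If $a=0$, the integrand is at most $\|A(y)\|$, which suffices. Otherwise, outside an event of probability $10\eta$, the table is accurate to $\eta$ at $x$ and $y$, and

$$\|ax\|>\eta,\qquad\|ay\|>\eta,\qquad\|a(x+y)\|>2\eta.$$

The two carries then agree, and the integrand is at most $\eta$. It is always at most $1/2$. ∎

Define $\beta:\mathbb R^2\to\mathbb T$ by $\beta(x,y)=\lfloor x\rfloor y-\lfloor y\rfloor x$. For $u=(x,y)$ and $z\in\mathbb Z^2$, direct calculation modulo $1$ gives

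$$\beta(u+z)=\beta(u)+\omega(z,u),\quad\beta(g_1u)=\beta(u)+K(x,y),\quad\beta(g_2u)=\beta(u)-K(y,x).$$

For integers $a,b$, the function $G_{a,b}(u)=\beta(au)-b\,\beta(u)$ therefore satisfies

$$\begin{aligned}G_{a,b}(u+z)-G_{a,b}(u)&=(a^2-b)\,\omega(z,u),\\G_{a,b}(g_1u)-G_{a,b}(u)&=K(ax,ay)-c(x,y)\,by,\\G_{a,b}(g_2u)-G_{a,b}(u)&=-K(ay,ax)+c(x,y)\,bx.\end{aligned}\tag{4}$$

**Part (a).** Take an integer solution and set $A_j(x)=a_jx$. For $a_j^2=a_l$, set $F=G_{a_j,a_l}$, which is periodic by (4). Every test then vanishes. These tables are piecewise affine, so rounding them down to $\Sigma_Q$ makes them piecewise constant. By Claim 3.4, each cost is then at most $9/Q$.

**Part (b).** Let $h=\chi\circ A_j$. The first test gives

$$1-2\pi\gamma\le\operatorname{Re}\mathbb E\big[h(x)h(y)\overline{h(x+y)}\big]=\sum_{a\in\mathbb Z}|\hat h(a)|^2\operatorname{Re}\hat h(a).$$

By Parseval's identity, some integer $a_j$ has $\operatorname{Re}\hat h(a_j)\ge1-2\pi\gamma$. Then $\mathbb E|h(x)-\chi(a_jx)|^2\le4\pi\gamma$, and so

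$$\mathbb E\|A_j(x)-a_jx\|\le\sqrt\gamma.\tag{5}$$

We show that these integers solve the system. Every nonzero integer $m$ has $\mathbb E\|mx\|=1/4>\gamma+3\sqrt\gamma$. So (5) and the second and third tests force all the linear equations.

For a squaring equation, extend $F$ periodically and put $f=\chi\circ(G_{a_j,a_l}-F)$. It satisfies (2) with $m=a_j^2-a_l$. By (5) and Markov's inequality, Claim 3.4 applies with $\eta=\gamma^{1/4}$. Comparing the last two tests with (4) gives, for $g\in\{g_1,g_2\}$,

$$\mathbb E\big\|(G_{a_j,a_l}-F)(gu)-(G_{a_j,a_l}-F)(u)\big\|\le\gamma+6\gamma^{1/4}+\sqrt\gamma\le8\gamma^{1/4}.$$

Thus $\|f\circ g-f\|_2^2\le32\pi\gamma^{1/4}<1/256$. Lemma 3.3 forces $m=0$. ∎

## 4 FOUR BIDDERS

**Theorem 4.1.** *There are absolute constants $\delta,\Gamma_0>0$ and an algorithm that maps $N$ to a rational $r_N$ and a two-factor piecewise-linear prior $\mu_N$ on $[0,1]^4$, with the following properties.*

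1. *If machine $N$ halts, some deterministic $\Gamma_0$-smooth auction earns at least $r_N$ under $\mu_N$.*
2. *If it does not halt, then $\mathrm{OPT}^D(\mu_N)\le r_N-\delta$.*

In particular, no algorithm approximates $\mathrm{OPT}^D$ to within $\delta/3$. Adding bidders of value zero extends this conclusion to every $n\ge4$.

**Main proof ideas.** We turn the tests into a weighted independent set problem, in the manner of Feige et al. [1996]. Vertices become offers to bidder 1. Each edge becomes a path with four interior vertices, which shifts the optimum by a known amount [Poljak, 1974]. Along the path, the bidders rewrite an address one coordinate at a time.

### 4.1 Conflict Graphs

A *conflict graph* is a finite directed multigraph without loops, together with the following data.

- Each vertex $a$ has a domain $U_a$, equal to $[0,1)^2$ or $[0,1)\times\{0\}$, with uniform probability measure $\lambda_a$. It also has a positive piecewise-constant weight function $w_a$ on $U_a$.
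- Each edge $e=(a,b)$ has a positive rational weight $w_e$ and a piecewise-affine, measure-preserving map $\pi_e:U_a\to U_b$. Writing $\pi_e(x,y)=(s,t)$, we require that $(y,s)$ determine $t$.

A *selection* $S$ is a family of Borel sets $S_a\subseteq U_a$. Its value is

$$\mathrm{val}(S)=\sum_a\int_{S_a}w_a\,d\lambda_a-\sum_{e=(a,b)}w_e\,\lambda_a(S_a\cap\pi_e^{-1}S_b).$$

It is *independent* if all these intersections are empty.

**Lemma 4.2.** *There are a rational $r_0$, an integer $W$, and conflict graphs computable from $N$, in which only the vertex weights depend on $N$ and these lie in $[1/2,W]$. If machine $N$ halts, some independent polyhedral selection has value at least $r_0$. Otherwise every selection has value at most $r_0-\gamma/2$.*

*Proof.* Suppose there are $m$ tests and $J$ tables. Set $Q=\lceil20m/\gamma\rceil$, $W=5mQ^5$ and $r_0=WJ+m-9m/Q$.

Each test makes at most five queries. Modulo $1$, a query sends $(x,y)$ to one of

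$$(x,y),\quad(x+y,y),\quad(x,x+y),\quad(x,0),\quad(y,0),\quad(x+y,0).$$

All six are valid edge maps.

For each table $f$ and label $\alpha\in\Sigma_Q$, create a vertex $(f,\alpha)$ of weight $W$ on the domain of $f$. Join every two labels of $f$ by one edge of weight $W$ with the identity map.

For each test $\Delta$ and vector $\vec\alpha$ of possible answers, create a vertex $(\Delta,\vec\alpha)$ on $[0,1)^2$. Its weight at $u$ is $1-\|\Delta\|$, evaluated with these answers and rounded up to a multiple of $1/Q$. If the $j$-th query reads $f$, add an edge of weight $1$ from $(\Delta,\vec\alpha)$ to each $(f,\alpha)$ with $\alpha\ne\alpha_j$, carrying the query map.

If the machine halts, take the tables of Theorem 3.2(a) and select the true labels and answers at every point. This selection is independent and polyhedral, with value at least $r_0$.

Otherwise, fix any selection. Define $f(u)$ to be the least label selected at $u$, or $0$ on the set $B_f$ where there is none. Since $j-\binom j2\le\mathbb 1[j\ge1]$, the vertices of $f$ and the edges among them contribute at most $W(1-\lambda(B_f))$.

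Now consider a test at a point $u$. If no query falls in a set $B_f$, each selected wrong answer vector earns at most $1$ and pays at least $1$. If some query does, the wrong vectors earn at most $Q^5$ in total. So all wrong vectors together contribute at most $W\sum_f\lambda(B_f)$. The correct vectors contribute at most $m-\gamma+m/Q$, by Theorem 3.2(b). Hence

$$\mathrm{val}(S)\le WJ+m-\gamma+m/Q\le r_0-\gamma/2.\qquad∎$$

### 4.2 Proof of Theorem 4.1

**The prior.** Give the vertices and edges of the graph pairwise disjoint rational intervals inside $(1/4,1/2)$. Let $z\mapsto\langle z\rangle_a$ map $[0,1)$ affinely onto the interval of $a$, and likewise for edges.

We define one *block* of profiles for each vertex $a$, and four for each edge $e=(a,b)$. All are parametrized by $u=(x,y)\in U_a$. For an edge, write $(s,t)=\pi_e(u)$ and $h=(y+s)/2$.

| Base profile | $v_1$ | $v_2$ | $v_3$ | $v_4$ |
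|---|---|---|---|---|
| $P_a(u)$ | $1/4$ | $\langle0\rangle_a$ | $\langle x\rangle_a$ | $\langle y\rangle_a$ |
| $P_e^1(u)$ | $\langle h\rangle_e$ | $1/4$ | $\langle x\rangle_a$ | $\langle y\rangle_a$ |
| $P_e^2(u)$ | $\langle h\rangle_e$ | $\langle s\rangle_e$ | $1/4$ | $\langle y\rangle_a$ |
| $P_e^3(u)$ | $\langle h\rangle_e$ | $\langle s\rangle_e$ | $\langle s\rangle_b$ | $1/4$ |
| $P_e^4(u)$ | $\langle h\rangle_e$ | $1/4$ | $\langle s\rangle_b$ | $\langle t\rangle_b$ |

The *owner* of a base profile $v$ is the bidder $i$ with $v_i=1/4$. Its *ray* is $\{(z,v_{-i}):1/4\le z\le1\}$. Its three *anchors* are the profiles $(1,v_{-j})$ for $j\ne i$.

Give block $P_a$ the measure $w_a\,d\lambda_a$, and each block $P_e^j$ the measure $w_e\,d\lambda_a$. Their total mass $Z$ is at most an absolute constant $Z_0$. To sample from $\mu_N$, draw a base profile from the normalized total measure. Then output that profile or one of its anchors, each with probability $1/4$.

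This prior is a rational mixture of affine images of uniform distributions on triangles. Cutting the unit square into triangles of the required areas shows that two factors suffice. Put

$$R(z)=\frac34+\frac{z+2\sum_ew_e}{16Z},\qquad r_N=R(r_0),\qquad\delta=\frac{\gamma}{32Z_0}.$$

**Intersections of rays.** Rays with different owners meet exactly when their base profiles agree in the two remaining coordinates. In particular, consecutive members of the sequence

$$P_a(u),\ P_e^1(u),\ P_e^2(u),\ P_e^3(u),\ P_e^4(u),\ P_b(\pi_e(u))\tag{6}$$

have different owners and intersecting rays.

No other two blocks with different owners have intersecting rays. To see this, compare the subscripts in the remaining coordinates.

- For owners $\{1,3\}$ or $\{1,4\}$, coordinate 2 has a vertex subscript on one side and an edge subscript on the other.
- For owners $\{1,2\}$, coordinates 3 and 4 match $P_e^1$ only with the tail of $e$, and $P_e^4$ only with its head.
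- For the other pairs, coordinate 1 forces the same edge. Since $a\ne b$, the pairs $(P_e^2,P_e^4)$ and $(P_e^1,P_e^3)$ are excluded.

**The machine does not halt.** Fix a deterministic auction. Call a base profile $v$ *sold* if its revenue is positive and each of its anchors has revenue above $1/2$.

If a non-owner $j$ wins at $v$, she also wins at $(1,v_{-j})$ and pays less than $1/2$. So a sold profile is won by its owner, and together with its anchors it yields at most $3+1/4$. An unsold profile yields at most $3$ together with its anchors, because its own revenue is at most $1/2$.

Let $S_a=\{u:P_a(u)\text{ is sold}\}$. The owner of a sold profile wins on the whole ray, so no two consecutive members of (6) are sold. Thus at most two of the middle four are sold, and at most one if both ends are sold. Integrating, the sold profiles have mass at most $\mathrm{val}(S)+2\sum_ew_e$. Therefore

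$$\mathrm{Rev}(M,\mu_N)\le R(\mathrm{val}(S)).\tag{7}$$

This inequality holds for every $N$. If the machine does not halt, Lemma 4.2 bounds the right side by $r_N-\delta$.

**The machine halts.** Let $S$ be the independent selection of Lemma 4.2. Choose $P_a(u)$ for $u\in S_a$. For an edge $e=(a,b)$, choose $P_e^1(u)$ and $P_e^3(u)$ if $\pi_e(u)\in S_b$, and choose $P_e^2(u)$ and $P_e^4(u)$ otherwise.

The chosen rays of different owners are disjoint:

- A meeting between $P_a$ and $P_e^1$ would give a point of $S_a\cap\pi_e^{-1}S_b$.
- Consecutive middle blocks share $(h,y)$ or $(h,s)$. Either pair determines $(y,s)$, and hence $\pi_e(u)$. These blocks are chosen under opposite conditions on $\pi_e(u)$.
- A meeting between $P_e^4$ and $P_b$ would put $\pi_e(u)$ both inside and outside $S_b$.

Allocate the item to the owner on each chosen ray. Also allocate it to bidder $j$ whenever she alone bids $1$. This creates no conflict, since non-owners bid below $1/2$ on a ray. The winning sets are polyhedral and monotone, so we have a deterministic auction.

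Each chosen base profile yields $1/4$. At an anchor $(1,v_{-j})$, some other bidder bids exactly $1/4$, which never happens on a ray owned by $j$. So the threshold of $j$ there is $1$. The revenue is thus at least $R(\mathrm{val}(S))\ge r_N$.

Finally, the revenue vanishes outside the facets $\{v_j=1\}$ and the union of all rays. This is a finite union of polytopes of dimension at most three, independent of $N$. It meets $O(k^3)$ cubes of the $k$-lattice, so the auction is $\Gamma_0$-smooth for an absolute $\Gamma_0$. ∎

## 5 THREE BIDDERS

**Theorem 5.1.** *Given $\epsilon>0$ and a piecewise-linear prior $\mu$ for at most three bidders, an algorithm can compute $\mathrm{OPT}^D(\mu)$ to within $\epsilon$, and find a deterministic auction that earns at least $\mathrm{OPT}^D(\mu)-\epsilon$.*

**Main proof ideas.** Most conflicts between two bidders can be settled by a finite amount of data attached to the third bid. The optimal revenue is then approximately the value of a program over tables on the line, each term of which reads the tables along at most three directions. We first show that such programs can be solved.

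### 5.1 Line Programs

A *line program* asks for a Borel table $f$, from a bounded interval to a finite alphabet $\Sigma$, that maximizes a finite sum of terms

$$\int_Ph\big(f(\ell_1(u)),\dots,f(\ell_q(u))\big)\,du.$$

Here $P$ is a rational polygon, $h$ is rational-valued, and the $\ell_j$ are nonconstant rational affine functions. In each term, the gradients of the $\ell_j$ lie along at most three lines through the origin.

Several tables can be placed side by side in one interval. Integrals over intervals are also allowed, by adding a dummy variable.

**Lemma 5.2.** *The supremum of a line program is computable.*

*Proof.* Each step changes the supremum by a computably bounded amount that we can make arbitrarily small.

*Step 1: merging parallel queries.* Form a graph on the interval by joining $\ell_j(u)$ to $\ell_{j'}(u)$, for $u\in P$, whenever these queries belong to one term and are parallel. Its edges come from finitely many rational affine bijections.

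We use the following consequence of Connes, Feldman and Weiss [1981]. If a countable amenable group acts measurably on the line and preserves null sets, then, outside a null set, its orbit relation is an increasing union of Borel equivalence relations with finite classes. The rational affine group is solvable, so this applies.

Take a late relation in the union and a large integer $D$. Delete the exceptional null set, the points whose class has more than $D$ elements, and the points with a neighbor outside their class. The deleted set $B$ has arbitrarily small measure, and all remaining components have at most $D$ points.

We may take $B$ polyhedral. Indeed, approximate it by a polyhedral set $B'$. After deleting $B'$, the points in components larger than $D$ form a polyhedral set, which we also delete. These points lie within $D$ edges of $B\setminus B'$, so their measure tends to zero as the approximation improves. The required properties of a polyhedral $B$ are decidable, so a search finds $B$ and $D$.

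Drop from each term the points $u$ with a query in $B$. Store the labels of each component at its least element, using the alphabet $\Sigma^D$. The map to the least element is piecewise affine with nonzero slopes, and the rank of a point in its component is piecewise constant. After subdividing the polygons, each direction therefore needs a single query. Adding dummy queries, every term has exactly three, with pairwise independent gradients.

*Step 2: bounding the number of frequencies.* Rescale so that the table lives on $[0,1)=\mathbb T$ and all gradients are integer vectors. Let $\phi_\alpha=\mathbb 1[f=\alpha]$. The objective becomes a finite sum $\Lambda(\phi)$ of expressions

$$\int_{\mathbb T^2}w(u)\prod_{j=1}^3\phi_{\alpha_j}(m_j\cdot u+c_j)\,du,$$

with $w$ bounded and piecewise constant, and $c_j$ rational.

The supremum is unchanged if $\phi$ may take values in the probability simplex on $\Sigma$. To see this, approximate $\phi$ by a step function and round independently on short intervals. The three queries fall in distinct intervals outside a set of vanishing measure.

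Replace each $w$ by a real trigonometric polynomial with rational coefficients that is close to it in $L^1$. For a single character $\chi(z\cdot u)$ in place of $w$, the integral equals

$$\sum_{n_1m_1+n_2m_2+n_3m_3=-z}\ \prod_{j=1}^3\hat\phi_{\alpha_j}(n_j)\,\chi(n_jc_j).\tag{8}$$

Any one of the $n_j$ determines the other two. By Cauchy–Schwarz and Parseval, there is a computable $C$ such that simplex-valued functions satisfy

$$|\Lambda(\phi)-\Lambda(\psi)|\le C\max_\alpha\|\hat\phi_\alpha-\hat\psi_\alpha\|_\infty.$$

Fix $\eta>0$. Let $\Theta$ be the set of frequencies at which some $|\hat\phi_\alpha|$ exceeds $\eta$, so that $|\Theta|\le\eta^{-2}$. Put

$$A=\Big\{\sum_{\theta\in\Theta}k_\theta\theta:\ k_\theta\in\{0,\dots,\lceil1/\eta\rceil\}\Big\},\qquad\kappa(x)=\frac1{|A|}\Big|\sum_{a\in A}\chi(ax)\Big|^2.$$

Then $\kappa$ is a probability density with $\hat\kappa(\theta)=|A\cap(A+\theta)|/|A|$. This is at least $1-\eta$ for $\theta\in\Theta$, because $A$ is a union of long progressions with difference $\theta$. Hence $\psi=\phi*\kappa$ is simplex-valued and satisfies $|\Lambda(\phi)-\Lambda(\psi)|\le C\eta$. It has at most $J$ frequencies, for a number $J$ computable from $\eta$.

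*Step 3: searching over frequencies.* The frequencies may be huge, but only their small linear relations matter. Croot [2008] uses this principle for three-term progressions.

Consider all functions $\psi(x)=\operatorname{Re}\sum_{j\le J}b_j\chi(\theta_jx)$, where $\theta\in\mathbb Z^J$ and the entries of $b_j\in\mathbb C^\Sigma$ lie in the unit disc. Let $\Pi$ be a rational polynomial map that approximates the nearest-point projection onto the simplex, uniformly on $[-J,J]^\Sigma$. Every $\Pi\circ\psi$ is uniformly close to a simplex-valued function. With Step 2, this shows that $\sup_{b,\theta}\Lambda(\Pi\circ\psi)$ approximates the desired supremum.

By (8), $\Lambda(\Pi\circ\psi)$ is a polynomial in $b$ and $\bar b$. It depends on $\theta$ only through the truth values of a fixed finite list of linear equations and congruences. Presburger arithmetic decides which combinations of truth values occur. It remains to maximize finitely many explicit polynomials on a compact set. ∎

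### 5.2 Proof of Theorem 5.1

By adding bidders of value zero, we may assume $n=3$. By Lemma 2.1, it suffices to compute the value.

**Finitely many prices.** Let $e_i$ be the $i$-th unit vector, and fix a large $k$. Let $\mathcal P_i$ contain the constants $0,1/k,\dots,1$. For each component of $\mu$ whose affine hull is not parallel to $e_i$, add an affine function that expresses $v_i$ through $v_{-i}$ on that hull.

Given an auction, let bidder $i$ win only from the lowest price in $\mathcal P_i(v_{-i})\cap[0,1]$ at which she won before. Remaining winners pay at least as much. The set $B$ where she ceases to win is null for each component not parallel to $e_i$.

For a parallel component $\nu$, the translates $B+je_i/k$, $j\ge0$, are disjoint. Comparing their union with its translate by $e_i/k$ bounds $\nu(B)$ by the total variation distance between $\nu$ and its translate. This distance is computable and tends to zero. So we may restrict to prices in $\mathcal P_i$.

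**Classes of offers.** An *offer* to bidder $i$ is a ray $\{(z,v_{-i}):p\le z\le1\}$ with $p\in\mathcal P_i(v_{-i})\cap[0,1]$. An auction is now a Borel family of disjoint offers.

Partition the square of profiles $v_{-i}$ into relatively open polyhedral convex cells, such that on each cell the prices have a fixed order and the marginal of $\mu$ is absolutely continuous. A *class* $o$ consists of a bidder, a cell $D_o$, and one of the distinct price functions $p_o$ on it. If the offers made are indexed by $X_o\subseteq D_o$, the revenue is $\sum_o\int_{X_o}g_o$ for computable piecewise-polynomial functions $g_o\ge0$. At a small cost in $L^1$, we take the $g_o$ piecewise constant.

**Settling conflicts by tables.** Consider classes $o,o'$ of different bidders, say 1 and 2. Let $W$ be the convex polyhedral set of profiles that lie on an offer of each class, and suppose it is nonempty.

If $W$ projects to a null subset of either cell, we ban that null set of offers. Otherwise, consider the nonempty slices $W_t=\{(x,y):(x,y,t)\in W\}$. There are two possibilities.

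- The coordinate $t$ is constant on both cells. A table indexed by $t$ then means a single global choice.
- The coordinate $t$ ranges over an interval. We ban the null set of offers of $o,o'$ at its endpoints. The remaining slices have parallel affine hulls.

Let $Y$ be the set of bids $v_2$ at which offers of $o$ are made in slice $t$. Let $X$ be the corresponding set of bids $v_1$ for $o'$. The constraint is $(X\times Y)\cap W_t=\emptyset$.

*Case 1: $W_t$ is a point or an axis-parallel segment.* Then $W_t=I\times I'$, and the constraint says that $X$ misses $I$ or $Y$ misses $I'$. A one-bit table records at $t$ which restriction to impose.

*Case 2: $W_t$ is two-dimensional.* The table records at $t$ two unions $G,G'$ of grid intervals of length $\zeta$. If $(G\times G')\cap W_t=\emptyset$, it permits the offers in $G$ and $G'$. Otherwise it permits no offer of either class in the slice.

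We check that suitable entries lose little. The endpoints of the horizontal chord of $W_t$ at height $y$ are $C$-Lipschitz in $y$, where $C$ depends only on $W$. Remove from $Y$ the heights within $\zeta$ of the top or bottom of $W_t$, and those with a nonempty chord shorter than $\eta$. Taken over all slices, these lie in a fixed polyhedral set whose measure tends to zero with $\eta$ and $\zeta$.

The chords at the remaining heights miss $X$, and their union, projected to the $x$-axis, has at most $1/\eta$ components. Remove from $X$ the points within $(C+1)\zeta$ of this union. This costs length at most $2(C+1)\zeta/\eta$. What remains of $X\times Y$ has $\ell_\infty$-distance at least $\zeta$ from $W_t$, so the half-open grid intervals that it meets give a valid pair $G,G'$.

Choose $\eta$ small, and then $\zeta$ much smaller. Taking in each slice the first valid pair that loses the least length gives a Borel table with small total loss.

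*Case 3: $W_t$ is an oblique segment.* We introduce no table. Both projections of $W$ to the cells are injective, so the cells have the same dimension as $W$. If this dimension is one, the conflicts follow a partial affine bijection between the cells.

If it is two, then $W$ is the intersection of an open set with the half-spaces $\{v_1\ge p_o\}$ and $\{v_2\ge p_{o'}\}$. These must be opposite sides of one plane, since otherwise $W$ would be three-dimensional. Conflicting offers therefore meet at their common starting point, and we say that they *touch*.

Call an offer *permitted* if it is not banned and every table involving its class allows it. For an offer to bidder $i$, this depends polyhedrally on $v_{-i}$, and otherwise only on the global choices and the table entries at the two coordinates of $v_{-i}$. Every auction can be restricted to permitted offers, for suitable tables, with small loss. Two permitted offers can conflict only if they lie on the same line or fall under Case 3.

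**The objective.** Enumerate the global choices and the conflict-free choices of permitted offers on zero-dimensional cells.

For each one-dimensional class, add a one-bit table marking its offers. Count a marked offer if it is permitted and has no same-line or Case 3 conflict with another marked offer. This depends on finitely many entries at affine functions of one parameter, so it gives terms of a line program.

For the two-dimensional classes we optimize pointwise. If two permitted offers touch at $v$, each is the lowest permitted offer on its line. Indeed, a lower one would pass through $v$ and conflict with the other offer without touching it. So conflicts between different lines fall into disjoint groups. Each group consists of two or three offers that start at one point $v$, and at most one of them can be made.

Define the *gain* of an offer in a group as the best permitted revenue density on its line, minus the best available without that offer. Making no offer counts as zero. Express all gains as densities on the common price plane, ignoring the null intersections of distinct planes. The best revenue from two-dimensional classes is then

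$$\sum_i\int(\text{best permitted density on the line }v_{-i})\,dv_{-i}\ -\sum_{\text{planes}}\int\big(\text{sum of gains at }v-\text{largest gain at }v\big),$$

where the last integrand is zero if there is no group at $v$. A pointwise optimal choice attains this value.

Each integrand reads tables only at $v_1,v_2,v_3$, hence along at most three directions. We have obtained finitely many line programs, with additive constants, whose largest value approximates $\mathrm{OPT}^D(\mu)$. Lemma 5.2 completes the proof. ∎

## 6 RANDOMIZATION, SMOOTHING, AND LEARNING

### 6.1 Randomized Auctions

**Theorem 6.1.** *Given $\epsilon>0$ and a piecewise-linear prior $\mu$ for any number of bidders, an algorithm can compute $\mathrm{OPT}(\mu)$ to within $\epsilon$, and find an auction that earns at least $\mathrm{OPT}(\mu)-\epsilon$.*

*Proof.* Lemma 2.1 gives computable lower bounds that converge to $\mathrm{OPT}(\mu)$. We construct converging upper bounds from an infinite version of the linear program of Dobzinski et al. [2011].

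*The program.* Let $\mathcal K$ be the finite family of nonempty intersections of the flats $\mathbb R^n$, $H$ and $H+\mathbb Re_i$, where $H$ ranges over the affine hulls of the components and $i$ over the bidders. The variables are functions $x_i^K\in L^\infty(K)$ with values in $[0,1]$, for $K\in\mathcal K$. The constraints are as follows.

- $\sum_ix_i^K\le1$ almost everywhere on $K$.
- If $K+\mathbb Re_i=K'+\mathbb Re_i$, then $x_i^K(v)\le x_i^{K'}(v')$ for almost every pair with $v_i\le v_i'$ in the flat $\{(v,v')\in K\times K':v_{-i}=v'_{-i}\}$.

The objective is the expectation of (1). For a component with hull $H$, its first term uses $x_i^H$ and its second uses $x_i^{H+\mathbb Re_i}$.

*Its value is $\mathrm{OPT}(\mu)$.* Every auction, extended to $\mathbb R^n$ by clipping bids to $[0,1]$, restricts to a feasible solution of the same value.

Conversely, take a feasible solution. Replace $x_i^K(v)$ by the lower limit, as $j\to\infty$, of its averages over the balls of radius $1/j$ around $v$ in $K$. This changes each function on a null set. The first constraint now holds everywhere. If $K$ is parallel to $e_i$, then $x_i^K$ is now nondecreasing on every line in that direction.

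Set $x_i(v)=x_i^{K(v)}(v)$, where $K(v)$ is the smallest flat of $\mathcal K$ containing $v$. Then $\sum_ix_i\le1$ everywhere.

Fix $Z=H+\mathbb Re_i$. Almost every line of $Z$ in direction $e_i$ meets only those flats $K\subseteq Z$ for which $K+\mathbb Re_i=Z$. Each of these, other than $Z$, crosses the line once. By the second constraint and Fubini's theorem, $x_i$ is nondecreasing on a Borel set of lines of full measure in $Z$. Keep $x_i$ on these lines, for all $Z$, and set it to zero elsewhere. This is an auction whose revenue equals the objective.

*Upper bounds.* Integrating the constraints over bounded polyhedral sets gives an equivalent countable list $\langle\psi_j,x\rangle\le b_j$. Write the objective as $\langle\phi,x\rangle$. The flat of pairs in the second constraint projects onto both $K$ and $K'$. So $\phi$ and the $\psi_j$ are computable, compactly supported, piecewise-polynomial densities.

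The set $\{0\le x\le1\}$ is convex and weak-* compact. The minimax theorem therefore gives

$$\mathrm{OPT}(\mu)=\inf_\lambda\Big[\sum_j\lambda_jb_j+\int\Big(\phi-\sum_j\lambda_j\psi_j\Big)^+\Big].$$

Here $\lambda$ ranges over finitely supported nonnegative rational sequences, and the integral is summed over all pairs $(i,K)$. Each bracket is computable, so enumerating $\lambda$ gives the upper bounds. ∎

### 6.2 Smoothed Priors

For $\sigma\in(0,1)$, let $\mu^\sigma$ be the law of $(1-\sigma)v+\sigma\xi$, where $v\sim\mu$ and $\xi$ is independent and uniform on $[0,1]^n$.

**Proposition 6.2.** *For every prior $\mu$, some deterministic $k$-lattice auction earns at least $\mathrm{OPT}^D(\mu^\sigma)-3n/(\sigma k)$ under $\mu^\sigma$. Hence $\mathrm{OPT}^D(\mu^\sigma)$ is computable for piecewise-linear $\mu$ and rational $\sigma$. Moreover, $\mathrm{OPT}^D(\mu^\sigma)\le\mathrm{OPT}^D(\mu)+\sigma$.*

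*Proof.* Fix a deterministic auction and draw $s$ uniformly from $[0,1/k)^n$. At bids $v$, use its allocation at $v'=(\text{lower corner of the cube of }v)+s$. For each $s$ this is a lattice auction, whose revenue at $v$ is at least the original revenue at $v'$ minus $1/k$.

Given the unperturbed profile, each $v_i$ is uniform on an interval of length $\sigma$. Passing to $v_i'$ changes its law only on the two end cells. So the laws of $v$ and $v'$ differ by at most $2n/(\sigma k)$ in total variation. Averaging over $s$ proves the first claim.

For the last claim, fix $\xi$ and apply the allocation rule to $(1-\sigma)v+\sigma\xi$. The resulting auction charges each winner at most $\sigma$ less. Now average over $\xi$. ∎

### 6.3 No Computable Bounds

Write $L$ for the description length of a prior, and let $\tau:\mathbb N\to\mathbb N$ be any computable function with $\tau\ge4/\delta$.

**Corollary 6.3.** *Each of the following quantities is less than $\mathrm{OPT}^D(\mu)-\delta/2$ for some two-factor piecewise-linear prior $\mu$ with four bidders.*

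*(a) The best revenue of a deterministic $\tau(L)$-lattice auction.*

*(b) $\mathrm{OPT}^D(\mu^\sigma)$, for $\sigma=1/\tau(L)$.*

*(c) The supremum of revenue over deterministic auctions that are $\tau(L)$-smooth relative to $\mu$.*

*Proof.* Suppose the quantity is at least $\mathrm{OPT}^D(\mu_N)-\delta/2$ for all $N$. We decide the halting problem.

The quantities in (a) and (b) are computable. They are at least $r_N-\delta/2$ if machine $N$ halts. Otherwise they are at most $r_N-3\delta/4$, by Theorem 4.1 and Proposition 6.2.

For (c), recall that the selection $S$ in (7) is determined by the two sets $\{\mathrm{Rev}>0\}$ and $\{\mathrm{Rev}>1/2\}$. These are increasing unions of level sets. So each agrees with a union of cubes of the $k$-lattice outside a set of $\mu_N$-measure at most $\tau(L)/k$.

Since $w_a\ge1/2$, the laws of $P_a(u)$ and of its anchors, for $u\sim\lambda_a$, are at most $8Z_0\mu_N$. Replacing the two sets by these unions therefore changes $\mathrm{val}(S)$ by $O(\tau(L)/k)$. Choose $k$ to make this change less than $\gamma/8$, and compute the largest value over all pairs of unions of cubes.

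If the machine halts, (7) shows that the result is at least $r_0-3\gamma/8$. Otherwise it is at most $r_0-\gamma/2$, by Lemma 4.2. ∎

An online learner chooses a deterministic auction $M_t$ in each round, using past bids and its random coins. We call it *computable* if a randomized Turing machine, allowed to test signs of rational polynomials in the bids, almost surely outputs the winner and the price to any requested accuracy.

**Corollary 6.4.** *For every computable online learner, even one that is told the prior and the horizon, there is a two-factor piecewise-linear prior $\mu$ with four bidders for which the following holds. For $T=\tau(L)$ and i.i.d. profiles $v^t\sim\mu$, some deterministic $\Gamma_0$-smooth auction $M$ satisfies*

$$\mathrm{Rev}(M,\mu)-\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{Rev}(M_t,v^t)>\frac\delta2.$$

*Proof.* The learner's expected average revenue is computable. Each finite execution corresponds to finitely many coin flips and a semialgebraic set of factors, so its probability is computable. We enumerate halting executions until their total probability is close to $1$.

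Under $\mu_N$, this revenue is at most $r_N-\delta$ if machine $N$ does not halt. If the corollary failed, it would be at least $r_N-\delta/2$ whenever the machine halts. This would decide the halting problem. ∎

## 7 CONCLUSIONS

For piecewise-linear priors, nearly optimal deterministic single-item auctions can be computed for three bidders and cannot be computed for four. The hard priors use only two factors. Their best auctions must encode solutions of Diophantine equations in the fine structure of the winning sets. Truthfulness in expectation avoids the obstacle through convexity, and independent noise avoids it by erasing that structure.

Several questions remain.

- *Find the best computable approximation ratio.* Our gap is tiny. What fraction of the optimal deterministic revenue can an algorithm always obtain with four bidders?
- *Allow curved supports.* The three-bidder algorithm relies on the amenability of the affine group. Does the problem become undecidable for three bidders when values are piecewise polynomial in the factors?
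- *Restrict to monotone auctions.* Theorem 4.1 applies to optimization over deterministic $\Gamma_0$-smooth auctions. Is the optimum over the revenue monotone or competition monotone classes of Durvasula et al. computable?

## REFERENCES

S. Agarwal, N. Ananthakrishnan, S. Ben-David, T. Lechner, and R. Urner. 2020. On learnability with computable learners. In *ALT*.

B. Bekka and J.-R. Heu. 2011. Random products of automorphisms of Heisenberg nilmanifolds and Weil's representation. *Ergodic Theory Dynam. Systems* 31.

M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. 1996. Linearity testing in characteristic two. *IEEE Trans. Inform. Theory* 42.

V. Bergelson and A. Leibman. 2007. Distribution of values of bounded generalized polynomials. *Acta Math.* 198.

M. Blum, M. Luby, and R. Rubinfeld. 1993. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47.

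M. Burger. 1991. Kazhdan constants for SL(3,Z). *J. Reine Angew. Math.* 413.

M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, and U. Wagner. 2014. Extendability of continuous maps is undecidable. *Discrete Comput. Geom.* 51.

I. Caragiannis, C. Kaklamanis, and M. Kyropoulou. 2016. Limitations of deterministic auction design for correlated bidders. *ACM Trans. Comput. Theory* 8.

A. Connes, J. Feldman, and B. Weiss. 1981. An amenable equivalence relation is generated by a single transformation. *Ergodic Theory Dynam. Systems* 1.

E. Croot. 2008. The minimal number of three-term arithmetic progressions modulo a prime converges to a limit. *Canad. Math. Bull.* 51.

S. Dobzinski, H. Fu, and R. Kleinberg. 2011. Optimal auctions with correlated bidders are easy. In *STOC*. arXiv:1011.2413.

N. Durvasula, N. Haghtalab, and M. Zampetakis. 2023. Smoothed analysis of online non-parametric auctions. In *EC*.

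U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. 1996. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43.

Y. Freund and R. Schapire. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55.

Y. Matiyasevich. 1970. Enumerable sets are Diophantine. *Dokl. Akad. Nauk SSSR* 191.

R. Myerson. 1981. Optimal auction design. *Math. Oper. Res.* 6.

C. Papadimitriou and G. Pierrakos. 2011. On optimal single-item auctions. In *STOC*. Full version: Optimal deterministic auctions with correlated priors, arXiv:1011.1279.

S. Poljak. 1974. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolin.* 15.

A. Ronen. 2001. On approximating optimal auctions. In *EC*.

J. Stade. 2026. Probabilistically checkable proofs for the existential theory of the reals. arXiv:2605.23517.
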